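# Maximum Interval Constrained Coloring with Small Violations: Two Colors versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum interval constrained coloring problem we assign one of $k$ colors to each of $n$ positions, so as to maximize the weight of the intervals that receive prescribed numbers of each color. Althaus et al. showed that the optimal weight can be reached in quasi-polynomial time if the prescribed numbers may be missed by a factor of $1+\epsilon$. We ask whether quasi-polynomial time is needed for this guarantee.

The answer depends on the number of colors. For $k=2$ and fixed $\epsilon$ we give a polynomial-time algorithm. For every $k$ and $\epsilon\le1$ we lower the running time to $n^{O(k\log n/\epsilon)}$. Assuming the Exponential Time Hypothesis, we prove that for every fixed $k\ge3$ and $\epsilon$ this exponent is optimal up to an absolute constant factor, and that no constant violation factor permits polynomial time. Finally, for fixed $k$ and $\epsilon$, giving up a constant fraction of the optimal weight lowers the time to $n^{O(\log\log n)}$.

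## 1 Introduction

Hydrogen-deuterium exchange experiments report, for overlapping fragments of a protein, how many residues exchange at each of a few rates. Recovering the rates of single residues is the *interval constrained coloring* problem [1,2]. Real measurements contradict one another. One therefore tries to explain as many fragments as possible, and tolerates a small relative error in each. Althaus et al. [1] showed how to do this in quasi-polynomial time. Such a result is often a first step towards a polynomial-time scheme. We determine when that further step can be taken.

Formally, an instance of MAXCOLORING consists of positions $[n]$, colors $[k]$, and a set $\mathcal I$ of $m$ distinct intervals. Each interval has a weight $w(I)\ge0$ and non-negative integer requirements $r(I,c)$ with $\sum_c r(I,c)=|I|$. For a coloring $\chi$, let $N_\chi(I,c)$ count the positions of $I$ with color $c$. We say that $\chi$ *$\beta$-satisfies* $I$ if

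$$r(I,c)/\beta\le N_\chi(I,c)\le\beta\, r(I,c)\qquad\text{for all }c\in[k],$$

and that it *satisfies* $I$ if this holds with $\beta=1$. Let OPT be the largest weight that a coloring satisfies. An *$(\alpha,\beta)$-approximation* is a coloring that $\beta$-satisfies weight at least $\alpha\cdot\mathrm{OPT}$.

Logarithms are binary unless a base is given, and operations on weights take unit time. We write $W$ for the total weight, and $h_c(t)$ for the number of positions of color $c$ in $[1,t]$. In our algorithms we pad $n$ to a power of two, $n=2^\nu\ge2$. A *block* is a dyadic interval $(i2^j,(i+1)2^j]\subseteq[n]$.

### 1.1 Previous and Related Work

The algorithm of [1] finds a $(1,1+\epsilon)$-approximation in time $n^{O(\frac{k^2}{\epsilon}\log n\log m)}$. It adapts a divide-and-conquer method for pricing on a line [8]. To our knowledge, neither a faster algorithm nor a super-polynomial lower bound was known for this guarantee.

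More is known when violations are forbidden. Feasibility can be decided in polynomial time for two colors [2]. For three colors it is NP-hard even to distinguish feasible instances from those where a constant fraction of the intervals must fail [3]. Canzar et al. [4] proved that MAXCOLORING is APX-hard already for $k=2$. For constant $k$ they approximated it within the square root of the number of intervals in an optimal solution. Parameterized algorithms appear in [12].

The closest other problem is *maximum feasible subsystem* for interval matrices. Elbassioni et al. [7] gave a quasi-polynomial scheme with violation $1+\epsilon$ for suitably bounded right-hand sides. Grandoni and Rothvoß [10] obtained polynomial time, but their scheme also loses a factor of $1+\epsilon$ in the number of constraints. That problem has a single sequence of variables, whereas a coloring has several sequences competing for the same positions.

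### 1.2 Contributions of This Paper

In Section 2 we find a $(1,\beta)$-approximation in time $n^{O(k\log_\beta n)}$, for $1<\beta\le n$. For $\beta=1+\epsilon\le 2$ this removes a factor of $k\log m$ from the exponent in [1]. For fixed $k$ and $\beta$, we also find a $(1-\delta,\beta)$-approximation in time $n^{O(\log(1/\delta)+\log\log n)}$.

In Section 3 we give a $(1,1+\epsilon)$-approximation for two colors in time $n^{O(\epsilon^{-1}\log(1/\epsilon))}$, for $\epsilon\le1/2$. No weight is lost. By [4], the violation cannot be removed unless P = NP.

In Section 4 we assume the Exponential Time Hypothesis (ETH) and fix $k\ge3$ and $\beta>1$. We show that a $(1,\beta)$-approximation needs time $n^{\Omega(k\log_\beta n)}$, even with unit weights. We also show that the term $\log(1/\delta)$ is necessary when $1/n\le\delta\le\log^{-5}n$. We leave open whether $k\geq 3$ colors admit polynomial time for constant $\delta$.

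Several tools are borrowed. The checkpoints of Section 2 are the *waves* that Gibbons and Tirthapura [9] use for counting in sliding windows, a problem introduced by Datar et al. [6]. The cuts of Lemma 6 are chosen as in Riesz's rising sun lemma. The grouping of variables and clauses in Section 4 is standard; see, e.g., [5].

## 2 A Faster Scheme

**Theorem 1.** *Consider MAXCOLORING with $k$ colors.*

*(a) For $1<\beta\le n$, a $(1,\beta)$-approximation can be found in time $n^{O(k\log_\beta n)}$.*

*(b) For fixed $k$ and $\beta>1$, all sufficiently large $n$, and $0<\delta<1$, a $(1-\delta,\beta)$-approximation can be found in time $n^{O(\frac{k}{\log\beta}(\log\frac1\delta+k\log\log n))}$.*

*The constants in the exponents are absolute.*

The idea is to color from left to right while remembering only a few earlier positions. For (b) we remember these positions approximately.

### 2.1 Checkpoints

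If $\beta\le5$, let $\lambda=2$ and $K=1+\lceil4/(\beta-1)\rceil$. Otherwise let $\lambda=\lfloor(\beta-1)/2\rfloor$ and $K=2$. In both cases $1+2\lambda/(K-1)\le\beta$.

For $0\le j\le\lceil\log_\lambda n\rceil$, a *checkpoint of type $(c,j)$* is a position $p$ of color $c$ such that $\lambda^j$ divides $h_c(p)$. Let $M_{c,j}(I)$ be the minimum of $K$ and the number of such checkpoints in $I$. We *accept* $I$ if

$$\min\{K,\lfloor r(I,c)/\lambda^j\rfloor\}\le M_{c,j}(I)\le\lceil r(I,c)/\lambda^j\rceil\qquad\text{for all }c,j.\tag{1}$$

**Lemma 1.** *Every satisfied interval is accepted, and every accepted interval is $\beta$-satisfied.*

*Proof.* Inequality (1) always holds with $N_\chi(I,c)$ in place of $r(I,c)$. This gives the first claim.

Now let $I$ be accepted, and let $x\le y$ be the two numbers $r(I,c)$ and $N_\chi(I,c)$. Then $\min\{K,\lfloor y/\lambda^j\rfloor\}\le\lceil x/\lambda^j\rceil$ for all $j$. For the least $j$ with $x\le(K-1)\lambda^j$, this gives $\lfloor y/\lambda^j\rfloor\le\lceil x/\lambda^j\rceil$. If $j=0$, then $x=y$. Otherwise $x>(K-1)\lambda^{j-1}$, and so $y<x+2\lambda^j\le\beta x$. $\square$

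*Proof of Theorem 1(a).* After coloring $[1,t]$, let the *state* consist of the counts $h_c(t)$ and the last $K$ checkpoints of each type. It lists at most

$$J=kK(1+\lceil\log_\lambda n\rceil)=O(k\log_\beta n)$$

positions. The state determines which intervals ending at $t$ are accepted. Together with the color of $t+1$, it also determines the next state. There are at most $(n+1)^{k+J}$ states for each $t$, and a longest-path computation maximizes the accepted weight. Now apply Lemma 1. $\square$

### 2.2 Rounding the Checkpoints

**Lemma 2.** *For every integer $B\ge1$, we can find in time $n^{O(k)}(2B\log n)^{O(J)}$ a coloring that $\beta$-satisfies weight at least $\mathrm{OPT}-JW/B$.*

*Proof.* The *home* of an interval is the smallest block containing it. Let $W_Q$ be the weight of the intervals with home $Q$. A greedy scan gives a set $C_Q\subseteq Q$ of at most $B+2$ positions with two properties:

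- It contains the first position of $Q$ and, if $|Q|>1$, the first position of its right half.
- The intervals with home $Q$ that start strictly between two given consecutive members weigh at most $W_Q/B$.

Let $C_t=\bigcup_{Q\ni t}C_Q$. We run the previous dynamic program, but at time $t$ we store a checkpoint $p$ as $\tilde p=\max\{q\in C_t:q\le p\}$. A block containing $t+1$ but not $t$ starts at $t+1$, so $C_{t+1}\cap[1,t]\subseteq C_t$. Hence the stored values can be updated without knowing $p$. Since $|C_t|\le(B+2)(\nu+1)$, the running time is as claimed.

Call $I=[s,t]$ *clear* if, for each value $\tilde p<s$ stored at time $t$, the set $C_t$ meets $(\tilde p,s]$. For a clear interval we have $p<s$ if and only if $\tilde p<s$. So the state determines whether $I$ is clear and accepted, and we maximize the weight of such intervals.

It remains to show that, under any coloring, the unclear intervals weigh at most $JW/B$. Let $I=[s,t]$ have home $Q$ and be unclear because of the checkpoint $p$. Then $s\notin C_Q$. Thus $|Q|>1$, with $s$ in the left half of $Q$ and $t$ in the right half.

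Let $q<s<q'$ be the neighbors of $s$ in $C_Q$. As $C_Q\subseteq C_t$, we have $q\le p<q'$. So $p$ lies in the left half of $Q$, and it is one of the last $K$ checkpoints of its type in that half. There are at most $J$ such checkpoints, and each determines one pair $(q,q')$. Hence the unclear intervals with home $Q$ weigh at most $JW_Q/B$. Summing over $Q$ proves the lemma. $\square$

The additive loss matters only when OPT is much smaller than $W$. In that case a periodic coloring is good enough.

**Lemma 3.** *Let $\eta=\min\{1,\beta-1\}/(8k)$ and $\Lambda=2(2+\log_{1+\eta}n)^k$. We can find in polynomial time a coloring that $\beta$-satisfies weight at least $W/\Lambda$.*

*Proof.* Classify the intervals by the values $\lfloor\log_{1+\eta}r(I,c)\rfloor$, $c\in[k]$, using a separate symbol for requirement zero. Some class weighs at least $2W/\Lambda$. Let $I^*$ be a shortest member of it. Repeat periodically any word with the color counts of $I^*$, starting at a uniformly random shift.

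A member $I$ of the class has $|I^*|\le|I|\le(1+\eta)|I^*|$. Its first $|I^*|$ positions contain exactly $r(I^*,c)$ of color $c$. The remaining positions contain at most $\eta\, r(I^*,c)$ in expectation. By Markov's inequality, with probability at least $1/2$ they contain at most $2k\eta\, r(I^*,c)$ for every $c$. Then $I$ is $\beta$-satisfied, because $(1+\eta)(1+2k\eta)\le\beta$. We try all shifts and keep the best. $\square$

*Proof of Theorem 1(b).* Return the better of the colorings from Lemma 3 and from Lemma 2 with $B=\lceil J\Lambda/\delta\rceil$. The former suffices if $\mathrm{OPT}\le W/\Lambda$, and the latter suffices otherwise. The time bound follows from $\log B=O(\log\frac1\delta+k\log\log n)$. $\square$

## 3 Two Colors

**Theorem 2.** *For $k=2$ and $0<\epsilon\le1/2$, a $(1,1+\epsilon)$-approximation can be found in time $n^{O(\epsilon^{-1}\log(1/\epsilon))}$.*

The states of Section 2.1 have about $\log^2n$ bits for fixed $\epsilon$, and we must reduce this to $O(\log n)$ without losing any interval. We first replace checkpoints by markers, whose positions have some slack. We then split the line recursively, at places where the relevant markers have a short joint description. A place that is good for one color may be bad for the other, so each split uses two cuts. Finally, a dynamic program searches over all short descriptions.

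### 3.1 Markers

We try all values of the totals $h_1(n)$ and $h_2(n)$, so assume they are those of an optimal coloring. Let $H=\lceil8/\epsilon\rceil$ and, in this section, $K=2H+2$.

A *marker* is a triple $v=(c,j,y)$ with $c\in\{1,2\}$, $0\le j\le\nu$ and $1\le y\le h_c(n)/2^j$. Its *type* is $(c,j)$. Two markers of the same type are *adjacent* if their indices $y$ differ by at most $K$. A *placement* gives each marker a position $z_v$. The marker is *legal* for a coloring if

$$h_c(z_v-1)<y2^j\qquad\text{and}\qquad h_c(z_v)>(y-1)2^j.\tag{2}$$

Suppose all markers are legal. By (2), the markers of one type appear in the order of their indices. Moreover, $2^j$ times the number of them in $[1,t]$ differs from $h_c(t)$ by at most $2^j-1$.

Give each interval $I$ a type $(c,j)$, where $c$ is a color with $r(I,c)\le|I|/2$ and $j\geq0$ is least with $r(I,c)<2H2^j$. We say that $I$ *passes* if the number $M$ of markers of this type in $I$ obeys

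$$|2^jM-r(I,c)|\le2(2^j-1).\tag{3}$$

Every satisfied interval passes. Conversely, a passing interval has

$$|N_\chi(I,c)-r(I,c)|\le4(2^j-1)\le\epsilon\, r(I,c)/2,$$

because $j=0$ or $r(I,c)\ge H2^j$. The other color has the same absolute error and a requirement at least as large. So every passing interval is $(1+\epsilon)$-satisfied. This is the first of the places where we need $k=2$.

For $y\ge0$, let the *term* $f_{c,j,y}$ be the weight of the passing intervals of type $(c,j)$ that have exactly $y$ markers of this type to their left. Since (3) forces $M<K$, this term can be computed from the positions of those markers $(c,j,y),\dots,(c,j,y+K)$ that exist. We regard it as a function of these pairwise adjacent markers. It now suffices to find a coloring and a legal placement for which the terms sum to at least OPT.

### 3.2 Splitting an Optimal Solution

Fix an optimal coloring. For $v=(c,j,y)$, let $p_v$ be the $(y2^j)$-th position of color $c$. If $j=0$, let $B_v=\{p_v\}$. Otherwise let $B_v$ be the largest block that contains $p_v$ and has fewer than $2^j$ positions of color $c$. We place $v$ at the first position $z_v$ of $B_v$. This placement is legal, so its terms sum to at least OPT. Note that

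$$\text{every block strictly containing }B_v\text{ has at least }2^j\text{ positions of color }c.\tag{4}$$

The *size* of a set of markers is the number of blocks that strictly contain $B_v$ for some member $v$. Size is monotone and subadditive. It will serve as our measure of description length. Let $T=(4K+9)\nu$.

A *cut* is an integer $u\in[0,n]$. A marker is to its left if $z_v\le u$, and to its right otherwise. The marker $v=(c,j,y)$ is *visible* from $u$ if $|y2^j-h_c(u)|\le(K+1)2^j$. Let $L_c(u)$ and $R_c(u)$ be the sets of markers of color $c$ that are visible from $u$ and lie to its left and right, respectively.

By (2), $h_c(u)>(y-1)2^j$ if $v$ is left of $u$, and $h_c(u)<y2^j$ if it is right of $u$. This gives two facts.

- (V1) Adjacent markers on different sides of $u$ are both visible from $u$.
- (V2) If $v$ is visible from $u$, and $z_v\le u'\le u$ or $u\le u'<z_v$, then $v$ is visible from $u'$.

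A segment is *$c$-heavy* if at least half of its positions have color $c$. The *stretch* from $u$ to $v$ is $(u,z_v]$ if $v$ is right of $u$, and $[z_v,u]$ otherwise. A marker of color $c$ is *near* $u$ if it is visible from $u$ and this stretch is $c$-heavy.

**Lemma 4.** *The set of markers near a cut $u$ has size at most $T$.*

*Proof.* Let $v=(c,j,y)$ be near $u$. We have $(y-1)2^j\le h_c(z_v-1)\le h_c(z_v)\le y2^j$. So the stretch has at most $(K+2)2^j$ positions of color $c$, and length at most $2(K+2)2^j$. By (4), a block $Q$ strictly containing $B_v$ has $|Q|\ge2^j$. It therefore meets $(u-2(K+2)|Q|,\,u+2(K+2)|Q|]$. At most $4K+9$ blocks of each length do so, and there are $\nu$ possible lengths. $\square$

**Lemma 5.** *Let the segment $S$ contain a position of color $c$. Then it contains such a position $x$ for which the markers of color $c$ that lie in $S$ and are visible from the cut $x$ form a set of size at most $T$.*

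*Proof.* Choose $x$ uniformly among the $N$ positions of color $c$ in $S$. Every block counted in the size meets $S$, and at most two such blocks of each length are not contained in $S$.

Consider a block $Q\subseteq S$ with $N_Q$ positions of color $c$. If $Q$ is counted because of $v=(c,j,y)$, then $p_v\in Q$, and $2^j\le N_Q$ by (4). Hence $h_c(x)$ is within $(K+1)N_Q$ of one of the $N_Q$ consecutive values that $h_c$ takes at the positions of color $c$ in $Q$. This has probability at most $(2K+3)N_Q/N$. Blocks of equal length are disjoint, so the expected size is at most $(2K+5)\nu\le T$. $\square$

**Lemma 6.** *Let $S=(a,b]$ have at least two positions. There are a color $c$, with other color $\bar c$, and cuts $a\le u_1\le u_2\le b$ such that*

1. *each of $(a,u_1]$, $(u_1,u_2]$, $(u_2,b]$ is shorter than $S$;*
2. *the segments $(t,u_1]$ for $a\le t\le u_1$, and $(u_2,t]$ for $u_2\le t\le b$, are $\bar c$-heavy;*
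3. *each of $L_{\bar c}(u_1)$, $R_c(u_1)$, $L_c(u_2)$, $R_{\bar c}(u_2)$, restricted to the markers in $S$, has size at most $2T$.*

*Proof.* Let $c$ be a color that occupies at most half of $S$. Property 2 and Lemma 4 give property 3 for the two sets of color $\bar c$, so we need only check the sets of color $c$.

If $c$ does not occur in $S$, take $u_1=u_2=a+1$. Properties 1 and 2 are clear. By (4), no block counted for a marker of color $c$ is contained in $S$. So the markers of color $c$ in $S$ have size at most $2\nu$.

Otherwise take $x$ from Lemma 5 and put $g=h_{\bar c}-h_c$. Let $u_1$ maximize $g$ on $[a,x]$, and let $u_2$ minimize $g$ on $[x,b]$. This gives property 2. We have

$$g(u_1)\ge g(x-1)>g(x)\ge g(u_2),$$

whereas $g(a)\le g(b)$. So the middle piece is neither empty nor all of $S$, which gives property 1.

The choice of the cuts also makes $(u_1,t]$ $c$-heavy for $u_1\le t\le x$, and $(t,u_2]$ $c$-heavy for $x\le t\le u_2$. Thus a marker of $R_c(u_1)$ is near $u_1$ if it is left of $x$, and otherwise it is visible from $x$ by (V2). Likewise, a marker of $L_c(u_2)$ is near $u_2$ or visible from $x$. Lemmas 4 and 5 complete the proof. $\square$

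We now build a *hierarchy* of pairs $(S,U)$, where $U$ is a set of markers lying in the segment $S$. The root consists of $[n]$ and all markers. If $|S|\ge2$, we apply Lemma 6 and remove from $U$ the markers in the four sets of property 3. Each non-empty piece, with the remaining markers that lie in it, becomes a child.

For each color and each of the two cuts, we have removed the visible markers on one side. By (V1), markers kept in different children are therefore not adjacent.

The *interface* of $(S,U)$ consists of the markers in $S$ that are not in $U$, and the markers outside $S$ that are adjacent to a member of $U$. The main point is that interfaces do not grow with the depth.

**Lemma 7.** *The interface of every pair $((a,b],U)$ in the hierarchy has size at most $18T$, and each of its markers is visible from $a$ or $b$.*

*Proof.* Write $S=(a,b]$. An interface marker inside $S$ was removed at an ancestor, as a member of some $L_c(u)$ with $u\ge b$ or some $R_c(u)$ with $u\le a$. By (V2) it is visible from $b$ or $a$. Fix the color and the side. Again by (V2), among the sets of this kind used by ancestors, the one whose cut is closest to $S$ contains every marker of $S$ that belongs to any of them. Hence these markers have size at most $2T$. The four choices of color and side contribute at most $8T$.

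Interface markers outside $S$ are visible from $a$ or $b$ by (V1). We prove the following by induction from the root:

> For each color, the interface markers to the right of $b$ that are not near $b$ have size at most $2T$.

The root has no such markers. Let $S$ be split as in Lemma 6, and consider its three children.

*The piece $(u_2,b]$.* It has the same right end as $S$ and keeps a subset of $U$, so the claim is inherited.

*The piece $(a,u_1]$.* Since $L_{\bar c}(u_1)$ was removed, its markers of color $\bar c$ have no neighbor right of $u_1$. Since $L_c(u_2)$ was removed, its markers of color $c$ have no neighbor right of $u_2$. All remaining neighbors on the right lie in $S$ and belong to $R_c(u_1)$, so they have size at most $2T$.

*The piece $(u_1,u_2]$.* Its markers of color $c$ have no neighbor right of $u_2$. A neighbor of color $\bar c$ in $(u_2,b]$ is near $u_2$, by (V1) and property 2. A neighbor of color $\bar c$ beyond $b$ belongs to the interface of the parent. If it is near $b$, then it is also near $u_2$, because $(u_2,b]$ is $\bar c$-heavy and two consecutive $\bar c$-heavy segments form a $\bar c$-heavy segment. So the bound is inherited.

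The claim for left ends follows by the mirror argument. Together with Lemma 4, each end contributes at most $T+2\cdot2T$. The total is $8T+10T$. $\square$

### 3.3 The Dynamic Program

A *state* consists of

- a segment $(a,b]$, with values for $h_c(a)$ and $h_c(b)$, $c\in\{1,2\}$;
- a set $U$ of markers;
- a placement $X$ of some markers not in $U$, including all neighbors of $U$ that are not in $U$.

A *solution* of the state colors $(a,b]$ in agreement with the given counts, and places $U$ inside $(a,b]$. Every marker that it or $X$ places in $(a,b]$ must be legal. The *value* of the solution is the sum of the terms that involve a marker of $U$. This is well defined, since the markers of a term are pairwise adjacent.

Each pair in the hierarchy yields a state, in which $X$ records the positions of the interface. The optimal coloring and its placement restrict to a solution of that state.

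**Lemma 8.** *Without knowing the optimal coloring, we can list in time $n^{O(K\log K)}$ a family of states that contains all states of the hierarchy.*

*Proof.* There are $n^{O(1)}$ choices for $a$, $b$ and the counts. These determine the $O(K\nu)$ markers that are visible from $a$ or $b$. By (2) and Lemma 7, any other marker $(c,j,y)$ is in $U$ exactly when $h_c(a)<y2^j\le h_c(b)$, and it is not in the interface. So there are $3^{O(K\nu)}$ choices for $U$ and the domain of $X$.

It remains to specify the blocks $B_v$ of the interface markers. The blocks counted in the size of the interface form a rooted subtree of the binary tree of all blocks, with at most $18T$ nodes. There are $2^{O(T)}$ such subtrees. Each $B_v$ is a child of a node of the subtree, which leaves at most $36T$ candidates.

Every interface marker has the form $(c,j,\lfloor h_c(u)/2^j\rfloor+i)$ with $u\in\{a,b\}$ and $|i|\le K+2$. Fix $u,c,i$ and let $j$ increase. The number $(\lfloor h_c(u)/2^j\rfloor+i)2^j$ is non-decreasing if $i\ge1$ and non-increasing if $i\le0$. The same therefore holds for $p_v$. By (4), each block $B_v$ in this sequence is disjoint from or contained in each later one.

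Consequently the blocks form a monotone sequence in a fixed linear order. For $i\ge1$, order blocks by increasing right end. For $i\le0$, order them by decreasing left end. In both cases break ties by increasing length. Each of the $O(K)$ sequences thus has at most $\binom{36T+\nu+1}{\nu+1}=K^{O(\nu)}$ possibilities. Multiplying the bounds proves the lemma. $\square$

*Proof of Theorem 2.* Consider a state with data $(S,U,X)$, and two or three states with data $(S_i,U_i,X_i)$. We say that the latter *fit* the former if the following conditions hold.

- The segments $S_i$ partition $S$, and the counts agree at all common ends.
- The sets $U_i$ are disjoint subsets of $U$.
- There is an extension $X^+$ of $X$ that additionally places exactly the markers of $U\setminus\bigcup_iU_i$, all inside $S$, such that each $X_i$ is a restriction of $X^+$ and contains every marker that $X^+$ places in $S_i$.

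The extension is necessarily $X\cup\bigcup_iX_i$, so this can be tested in polynomial time. Since $X_i$ places all outside neighbors of $U_i$, and $X^+$ places no member of any $U_i$, no term involves two different sets $U_i$.

Hence any solutions of the smaller states combine into a solution of the larger one. Its value is the sum of their values, plus the terms that involve $U$ but no $U_i$. These last terms are determined by $X^+$.

We process the family of Lemma 8 by increasing segment length. A state with a single position has at most one solution, which we check directly. For a longer state we try all fitting pairs and triples that already have solutions, and keep the best combination. This takes time $n^{O(K\log K)}$.

In the hierarchy, the children of every node fit that node. By induction, each state of the hierarchy receives a solution at least as valuable as the restriction of the optimal one. At the root we obtain a coloring and a legal placement of all markers. Terms that involve no marker are constants, so all terms together sum to at least OPT. By Section 3.1, the coloring is a $(1,1+\epsilon)$-approximation. $\square$

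## 4 Hardness

We now show that Theorem 2 does not extend to three colors. By the sparsification lemma [11], ETH implies that for some $s>0$ no algorithm decides 3-SAT on formulas with $M$ clauses in time $O(2^{sM})$.

**Theorem 3.** *Assume ETH. There is an absolute constant $\gamma>0$ such that the following hold for every fixed $k\ge3$ and every fixed rational $\beta>1$, even with unit weights.*

*(a) No algorithm finds a $(1,\beta)$-approximation in time $O(n^{\gamma k\log_\beta n})$.*

*(b) Let $d(n)$ be an integer function computable in time polynomial in $n$. Suppose that, for large $n$, we have $d(n)\le d(n+1)\le d(n)+1$ and $5\log\log n\le d(n)\le\log n$. Then no algorithm finds a $(1-2^{-d(n)},\beta)$-approximation in time $O(n^{\gamma k\,d(n)/\log\beta})$.*

The idea is to store variables in the locations of colored runs whose lengths grow geometrically. The two halves of the line use different colors. One interval can then read any variable on the left together with any variable on the right.

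*Proof.* Part (a) follows from (b) with $d(n)=\lfloor\log n\rfloor$, after halving $\gamma$. To prove (b), take a large $n$ and set

$$\kappa=\lfloor(k-1)/2\rfloor,\quad L=\lfloor\tfrac18\log_\beta n\rfloor,\quad q=\kappa L,\quad p=\lfloor d(n)/12\rfloor,\quad D=8^p.$$

Note that $D\le2^{d(n)/4}\le n^{1/4}$. We encode a 3-SAT formula with at most $qp$ clauses.

*The relations.* Split the variables into $q$ groups of at most $3p$, and the clauses into $q$ groups of at most $p$. Let $x_a\in[D]$ encode an assignment to the $a$-th group of variables. Let $y_b\in[D]$ encode an assignment to the variables that occur in the $b$-th group of clauses. Put $R_{ab}(x_a,y_b)=1$ if $y_b$ satisfies its clauses and agrees with $x_a$, and put it equal to $0$ otherwise. The formula is satisfiable if and only if all $q^2$ values can be made $1$.

Extend $R_{ab}$ by zero when an argument is $D+1$. For $u,v\in[D]$, define

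$$\Delta_{ab}(u,v)=R_{ab}(u,v)-R_{ab}(u+1,v)-R_{ab}(u,v+1)+R_{ab}(u+1,v+1).$$

Then $|\Delta_{ab}(u,v)|\le2$. Writing $[\cdot]$ for the indicator of a condition, telescoping gives

$$R_{ab}(x,y)=\sum_{u,v\in[D]}\Delta_{ab}(u,v)\,[x\le u]\,[y\le v]\qquad\text{for }x,y\in[D+1].\tag{5}$$

*The positions.* We use $\kappa$ *left* colors, $\kappa$ *right* colors, and white. Let $\rho_0=0$ and $\rho_i=\lfloor\beta^2\rho_{i-1}+3\beta\rfloor+1$. Then

$$\rho_i/\beta>\beta\rho_{i-1}+3,\tag{6}$$

and $\rho_L\le(3\beta+1)Ln^{1/4}$.

Going right from the center, we lay out $q$ *zones*, followed by $A=10q^2D^2$ *padding* positions. There is one zone for each pair $(c,i)$ of a right color and a level $i\in[L]$, in order of increasing level. The $b$-th zone represents $y_b$. It consists of $D$ *cells*, each made of a *slot* of $\rho_L$ positions followed by four positions called *ports*.

The left half is the mirror image. It uses the left colors and represents the $x_a$. The construction has $O(\sqrt n\log^2n)$ positions, and we append unused positions to reach exactly $n$.

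The *intended coloring* of $(x,y)$ is as follows. If zone $b$ belongs to $(c,i)$, then $\rho_i-\rho_{i-1}$ positions in its $y_b$-th slot get color $c$. The left half is treated in the same way, and everything else is white.

Consider the segment from the center to a port in cell $v$ of zone $b$. In an intended coloring it contains $\rho_i$ positions of color $c$ if $y_b\le v$, and $\rho_{i-1}$ otherwise. Its count of every other non-white color does not depend on $(x,y)$.

*The intervals.* A *test* with parameters $(a,u,\sigma;b,v,\tau)$, where $\sigma,\tau\in\{0,1\}$, runs from a port in cell $u$ of left zone $a$ to a port in cell $v$ of right zone $b$. If these zones belong to $(c',i')$ and $(c,i)$, it requires $\rho_{i'-1+\sigma}$ positions of color $c'$ and $\rho_{i-1+\tau}$ of color $c$. It requires the intended count of every other non-white color, and white for the rest.

For each $(a,u,b,v)$ we create $2+\Delta_{ab}(u,v)$ tests with $\sigma=\tau=1$, and two tests for each of the other three pairs $(\sigma,\tau)$. These are at most ten tests and there are sixteen pairs of ports, so we can use distinct intervals. Altogether there are at most $A$ tests.

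Say that a test *matches* $(x,y)$ if $\sigma=[x_a\le u]$ and $\tau=[y_b\le v]$. By (5), for $x,y\in[D+1]^q$ the number of matching tests is

$$2q^2D^2+\sum_{a,b}R_{ab}(x_a,y_b).\tag{7}$$

Finally, for every padding position we add a *guard*, which is the interval from the center to that position. It requires $\rho_L$ positions of each color of its own half, none of the colors of the other half, and white for the rest. All intervals have weight one. Put

$$Z=2A+2q^2D^2+q^2\le23q^2D^2.$$

*Completeness.* If the formula is satisfiable, the corresponding intended coloring satisfies all guards and all matching tests. Hence $\mathrm{OPT}\ge Z$.

*Soundness.* Suppose the formula is unsatisfiable, and take any coloring. If on one side no guard is $\beta$-satisfied, then at most $2A<Z$ intervals are $\beta$-satisfied. Otherwise no zone contains a color of the opposite half, since a requirement of zero must be met exactly.

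Let right zone $b$ belong to $(c,i)$. Call one of its ports *high* if the segment from the center to that port has at least $\rho_i/\beta$ positions of color $c$. Call it *low* if the segment has at most $\beta\rho_{i-1}$. Let $y_b$ be the index of the first cell with a high port, or $D+1$ if there is none. Define $x_a$ symmetrically.

Consider a $\beta$-satisfied test that ends in cell $v$ of zone $b$. If $\tau=1$, its port is high, and so $y_b\le v$. If $\tau=0$, its port is low. The counts at the four ports of a cell differ by at most three, so by (6) no port in cells $1,\dots,v$ is high. Thus $y_b>v$. The same argument applies on the left.

Every $\beta$-satisfied test therefore matches $(x,y)$. Some $R_{ab}(x_a,y_b)$ is zero, so by (7) at most $Z-1$ intervals are $\beta$-satisfied.

*The running time.* For large $n$ we have $2^{-d(n)}Z\le23q^2\,2^{-d(n)/2}<1$. So a $(1-2^{-d(n)},\beta)$-approximation $\beta$-satisfies at least $Z$ intervals if and only if the formula is satisfiable.

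Given a formula with a large number $M$ of clauses, choose the least $n$, above a suitable constant, for which $qp\ge M$. For large $n$, increasing $n$ by one at most doubles $qp$, so $qp\le2M$. Since $\kappa\ge k/4$, we also have $qp\ge k\,d(n)\log_\beta n/500$ for large $n$. It follows that $n=2^{o(M)}$ and

$$n^{\gamma k\,d(n)/\log\beta}=2^{\gamma k\,d(n)\log_\beta n}\le2^{1000\gamma M}.$$

An algorithm as in (b) with $\gamma=s/2000$ would thus contradict ETH. $\square$
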